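# On the Counting Limits of Implicit Line-Graph Weisfeiler–Leman

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit Line-Graph Weisfeiler–Leman (ILG-$k$-WL) applies $k$-WL to the line graph of a root graph. Yang showed that ILG-$3$-WL counts four-cliques, which $3$-WL on the root cannot do. We study how far this gain extends. On connected graphs other than $K_3$ and $K_{1,3}$, and for every $k\ge3$, ILG-$k$-WL counts the induced copies of a graph $F$ if and only if $F$ has at most $2k$ vertices. At order $2k+1$ it already fails on the subgraph $K_{k,k+1}$, which root $(k+1)$-WL counts. For every $\ell\ge15$, we construct two connected graphs with at most $2\ell+11$ vertices that have different numbers of $\ell$-cycles and $3$-WL-equivalent line graphs. The bound $15$ is within one of optimal: on the same class, ILG-$3$-WL counts all cycles of length at most $13$. Length $14$ remains open.

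## 1 Introduction

Many prediction tasks on graphs depend on the numbers of small substructures, such as rings in molecules or cliques in social networks. A graph neural network (GNN) can compute such a number only if it separates graphs on which the number differs. For networks bounded by the Weisfeiler–Leman (WL) hierarchy [12, 16], these limits are well understood. For $k\ge3$, $k$-WL counts the induced copies of $F$ exactly when $F$ has at most $k$ vertices [3, 11]. Its subgraph counts are governed by the treewidth of the quotients of $F$ [11, 13]. In particular, $3$-WL counts cycles up to length $7$ and no longer ones [1, 8].

The line graph $L(G)$ offers another route to expressivity. Yang [17] calls $k$-WL on $L(G)$ *ILG-$k$-WL*. On connected graphs outside Whitney's exceptional pair [15], Yang proves that ILG-$3$-WL is strictly stronger than $3$-WL on the root $G$. Strictness follows from a counting result: ILG-$3$-WL determines the number of four-cliques.

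Later work locates this test in the root hierarchy. Kunisky and Sawczuk [10] show that, for $k\ge3$, root $2k$-WL subsumes ILG-$k$-WL and root $(2k-1)$-WL does not. Yang [18] shows that iterating the transformation lets $3$-WL separate every non-isomorphic pair at some depth. These results do not identify the individual substructures counted after one transformation.

This paper addresses that question. A tuple of $k$ edges can cover $2k$ vertices, but its edges are unordered. Its color need not record whether two attachments to an edge use the same endpoint. We show that this loss can be undone for all patterns with at most $2k$ vertices, and we exploit it to hide cycles of length $15$.

**Contributions.** For every $k\ge3$, on connected graphs other than $K_3$ and $K_{1,3}$, ILG-$k$-WL counts every pattern with at most $2k$ vertices, induced or not (Theorem 1). Thus four-clique counting at $k=3$ extends to all six-vertex patterns. No larger induced pattern is counted, and neither is the subgraph $K_{k,k+1}$ (Theorem 2).

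At $k=3$, a construction on the affine plane of order three shows that no cycle of length at least $15$ is counted (Theorem 3). On the same class of roots, every cycle of length at most $13$ is counted (Theorem 4). We do not settle length $14$.

## 2 Background and Conventions

Graphs are finite, simple, and undirected. We write $P_s$ for the path on $s$ vertices and $+$ for disjoint union. The numbers of homomorphisms, injective homomorphisms, and induced embeddings of $F$ into $G$ are $\hom(F,G)$, $\operatorname{inj}(F,G)$, and $\operatorname{ind}(F,G)$. They satisfy [4]

$$
\operatorname{inj}(F,G)=\sum_{\pi}\mu(\pi)\hom(F/\pi,G),\qquad
\operatorname{ind}(F,G)=\sum_{F'}(-1)^{|E(F')\setminus E(F)|}\operatorname{inj}(F',G).\tag{1}
$$

Here $\pi$ ranges over partitions of $V(F)$, $\mu(\pi)=\prod_{S\in\pi}(-1)^{|S|-1}(|S|-1)!$, and $F'$ ranges over supergraphs of $F$ on $V(F)$. A quotient with a loop contributes zero.

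**Definition 1 (Counting).** Following [17], call a connected graph other than $K_3,K_{1,3}$ *Whitney-general*. ILG-$k$-WL *counts* $F$ if $L(G)\equiv_{k\text{-WL}}L(H)$ implies $\operatorname{inj}(F,G)=\operatorname{inj}(F,H)$ for all Whitney-general $G,H$. It *counts induced copies* of $F$ if the same holds for $\operatorname{ind}$.

**WL convention.** We use oblivious $k$-WL, which corresponds to the bijective game with $k$ pebbles [2, 9]. In each round Spoiler lifts a pebble pair, Duplicator gives a bijection between the vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator must maintain a partial isomorphism.

Two tuples of length at most $k$ are *equivalent* if Duplicator wins from that position. Two graphs are $k$-WL-equivalent exactly when their empty tuples are equivalent. Each equivalence class of tuples then has the same size in both graphs.

At $k=3$ we use pair colorings of vertices and edges together.

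**Definition 2 (Matched colorings).** Colorings of $(V(G)\cup E(G))^2$ and $(V(H)\cup E(H))^2$ are *matched* if each color occurs equally often in both, and the color of $(s,t)$ determines the following data, independently of the graph:

- which of $s,t$ are edges, whether they are equal or incident, and the color of $(t,s)$;
- the multiset of color pairs of $(s,r)$ and $(r,t)$, over all vertices and edges $r$.

A function of one or two arguments is *visible* if it is the same function of the color in both graphs.

Visible functions are closed under transposition, entrywise operations, and matrix products. The total sum of a visible function is the same in $G$ and $H$. Root adjacency $A$ and line adjacency are visible. Hence the line graphs induced on any visible set of edges are $3$-WL-equivalent.

In a homomorphism count, a vertex of degree at most two can be summed out by a matrix product. The counts in $G$ and $H$ therefore agree for every graph with at most three vertices of degree greater than two. This remains true when its vertices are confined to visible sets.

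## 3 Counting Analysis

We first give the exact threshold for induced patterns and then turn to cycles. The lower bounds are proved in this section, and the counting results in the appendices.

### 3.1 Counting up to Order $2k$

**Theorem 1 (Counting small patterns).** *Let $k\ge3$ and $|V(F)|\le2k$. On Whitney-general graphs, ILG-$k$-WL counts $F$ and counts induced copies of $F$.*

*Proof idea.* Appendix A treats $k\ge4$ in four stages.

1. *Short tuples (§A.1).* With one spare pebble, a tuple of edges determines the subgraph induced on its endpoints.
2. *Obstructions (§A.2).* A full $k$-tuple can be ambiguous only along a ladder containing at least $k-2$ of its edges.
3. *Perfect matchings (§A.3).* Changing the matching along a four-cycle of that ladder removes the ambiguity.
4. *Exposed vertices (§A.4).* Unmatched vertices are counted by induction on the matching number, since a wrong alignment creates an augmenting path.

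Appendix B treats $k=3$ through linear relations between homomorphism counts. ∎

**Remark 1 (Tuple colors do not suffice).** Take the vertex set $\mathbb Z_k\times\mathbb Z_2^2$, with rungs $\{(i,c,0),(i,c,1)\}$ and all edges $\{(i,c,b),(i+1,c',b+c)\}$. Choosing one rung $(i,c_i)$ for each $i$ induces a circular ladder if $\sum c_i=0$ and a Möbius ladder otherwise. Toggling $c$ in layers $i,i+1$ and $b$ in layer $i+1$ is an automorphism. After one pebble is lifted, any two such choices are therefore related by an automorphism. Thus equivalent $k$-tuples of edges can induce non-isomorphic subgraphs.

### 3.2 Loss at Order $2k+1$

We use a standard form of the Cai–Fürer–Immerman construction [2, 14], with a pursuit strategy of the kind used in [5]. Part (a) below can also be deduced from [10, 11]. Part (b) concerns a pattern well within the reach of root $2k$-WL.

**Theorem 2 (Failure beyond order $2k$).** *Let $k\ge3$.*

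*(a) ILG-$k$-WL does not count induced copies of any graph with more than $2k$ vertices.*

*(b) ILG-$k$-WL does not count $K_{k,k+1}$, although root $(k+1)$-WL does.*

*Proof.* Let $Y$ be $K_{k,k+1}$ or $K_s$ with $s\ge2k+1$. No $k$ edges cover $V(Y)$, and deleting the endpoints of at most $k-1$ edges leaves a connected graph.

The graph $X_0$ has a vertex $(v,\sigma)$ for each $v\in V(Y)$ and each even-weight binary vector $\sigma$ indexed by the edges at $v$. Join $(v,\sigma)$ and $(v',\sigma')$ when $vv'\in E(Y)$ and $\sigma(vv')=\sigma'(vv')$. Define $X_w$ in the same way, using odd weight at the vertex $w$.

Two vectors at $v$ that differ in two coordinates agree in a third, so they have a common neighbor. Hence these graphs are connected and Whitney-general. Toggling both copies of each edge of a $w$–$w'$ path gives an isomorphism $X_w\to X_{w'}$. It preserves the projection to $Y$ and fixes the vertices that do not lie over the path.

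*Equivalence.* In the game on the line graphs, Duplicator identifies the second root with some $X_w$, where $w$ lies on no projection of a pebbled edge. She keeps each pebble on the same edge of $X_0$ and $X_w$.

After a pebble is lifted, let $Z\subseteq V(Y)$ be covered by the remaining projections. For each $g\in E(Y)$, choose $w_g\notin Z\cup g$ and a $w$–$w_g$ path in $Y-Z$. The resulting isomorphism $X_{w_g}\to X_w$ fixes the pebbled edges. The edges over $g$ are the same in $X_0$ and $X_{w_g}$, so these isomorphisms combine into a bijection $E(X_0)\to E(X_w)$. If Spoiler plays over $g$, the invariant holds with $w_g$.

*Counts.* Group injective homomorphisms by their projection to $Y$. If a projection misses an edge $g$, move $w$ to an endpoint of $g$. Toggling the $g$-coordinate at $w$ then matches the maps into $X_0$ with those into $X_w$. Thus graphs with fewer edges than $Y$ have equal counts.

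For $Y$ itself, the remaining projections are automorphisms. A map over an automorphism assigns bits to $E(Y)$ with the prescribed parity at every vertex. This is possible for $X_0$ and impossible for $X_w$. Hence $\operatorname{inj}(Y,X_0)>\operatorname{inj}(Y,X_w)$.

Taking $Y=K_{|V(F)|}$ in the second identity of (1) proves (a). Taking $Y=K_{k,k+1}$ proves the negative part of (b). Finally, root $(k+1)$-WL determines the number of common neighbors of each $k$-tuple, and therefore counts $K_{k,k+1}$. ∎

**Corollary 1 (Exact threshold).** *For $k\ge3$, ILG-$k$-WL counts induced copies of $F$ on Whitney-general graphs if and only if $|V(F)|\le2k$.*

### 3.3 Cycles at $k=3$

The next witnesses differ only in which diagonal direction of a $3\times3$ grid carries edges.

**Theorem 3 (Failure on long cycles).** *For every $\ell\ge15$, there are Whitney-general graphs $G,H$ with at most $2\ell+11$ vertices such that*

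$$L(G)\equiv_{3\text{-WL}}L(H)\qquad\text{and}\qquad\operatorname{inj}(C_\ell,G)\ne\operatorname{inj}(C_\ell,H).$$

*Proof. Construction.* Put $j=\ell-14$. For $\varepsilon=\pm1$, the graph $G_\varepsilon$ has the following vertex classes.

| Class | Vertices |
|---|---|
| $U$ | points $(r,s)\in\mathbb Z_3^2$ |
| $R_1,R_2,R_3$ | three copies of the rows $r\in\mathbb Z_3$ |
| $S_1,S_2,S_3$ | three copies of the columns $s\in\mathbb Z_3$ |
| $C$ | ordered pairs $(r,r')$ of distinct rows |
| $D$ | ordered pairs $(s,s')$ of distinct columns |
| $\Sigma_1,\dots,\Sigma_j$ | $j$ copies of the signs $\pm1\in\mathbb Z_3$ |

Its edges are as follows.

- Distinct points $(r,s),(r',s')$ are adjacent when $r'-r=\varepsilon(s'-s)$. These edges form three disjoint triangles.
- A point is adjacent to its row in each $R_i$ and to its column in each $S_i$.
- A pair $(r,r')\in C$ is adjacent to $r\in R_1$, $r\in R_2$, $r'\in R_3$, and $r'-r\in\Sigma_1$.
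- A pair $(s,s')\in D$ is adjacent to $s\in S_1$, $s\in S_2$, $s'\in S_3$, and $s'-s\in\Sigma_j$.
- Equal signs in $\Sigma_i$ and $\Sigma_{i+1}$ are adjacent.

There are $39+2j=2\ell+11$ vertices. Classifying edges by the classes of their endpoints gives $14+j=\ell$ edge classes.

*Equivalence.* Give each vertex and edge a coordinate. A vertex is its own coordinate. A triangle edge has the third point of its triangle as coordinate. Any other edge meeting $U$, $C$, or $D$ has that endpoint as coordinate, and an edge between signs has its sign.

The maps $r\mapsto\lambda r+r_0$, $s\mapsto\lambda s+s_0$, with $\lambda=\pm1$ also multiplying the signs, form a group of automorphisms of both graphs. Color each ordered pair of vertices or edges by its two classes and the orbit of its coordinate pair. This is the orbit partition, so within each graph the color determines the data in Definition 2.

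Two orbits on pairs of points are the diagonal relations $r'-r=\pm(s'-s)\ne0$. Exchange their names in $G_{-1}$. Incidence is then described by the same colors in both graphs.

To show that the colorings are matched, it suffices to give, for any three classes, bijections that preserve the colors between them. If at most one of the three has point coordinates, use the identity. Otherwise at most one has coordinates that are not points.

If no class has column-pair coordinates, negate $s$ in points and columns and fix all other coordinates. This exchanges the diagonal relations and preserves the other orbits on pairs of points. It also preserves the orbits between points and the third class. These record only whether a point lies on a given row or column, or the position of its row relative to a row pair. If one class has column-pair coordinates, negate $r$ instead.

Thus the colorings are matched. For every set $J$ of edge classes, the subgraphs $G_1[J]$ and $G_{-1}[J]$ formed by those edges have $3$-WL-equivalent line graphs.

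*Counts.* Call an $\ell$-cycle *rainbow* if it uses every edge class. Traverse it starting with its edge from $C$ to $\Sigma_1$. Its sequence of vertex classes has four positions in $U$, two in each of $C,D$, and one in every other class.

For each class sequence that uses every edge class once, expand the number of its injective realizations as in (1), merging only positions of the same class. A partition with at most three nonsingleton parts contributes equally in both graphs, by Section 2. Every other partition has exactly four nonsingleton parts, all pairs, and coefficient $\mu=1$. Its quotient has one vertex in each of $C,D$ and two vertices $a,b$ in $U$.

Suppose this quotient has a class-preserving homomorphism to either graph. Then it has no loop. Hence $a,b$ are adjacent, and each is joined to three of the six row and column vertices. Their images differ in both row and column. The vertex in $C$ therefore forces $R_1,R_2$ to attach to one of them, say $a$, and $R_3$ to the other. Likewise $S_1,S_2$ attach to one and $S_3$ to the other. Since each has three attachments, $S_1,S_2$ attach to $b$.

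Only one quotient remains. It is connected and all its degrees are even, so it does arise from some class sequence. If its $C$- and $D$-vertices map to $(r,r')$ and $(s,s')$, then $a\mapsto(r,s')$ and $b\mapsto(r',s)$. The sign path and the edge $ab$ require

$$r'-r=s'-s\qquad\text{and}\qquad r'-r=\varepsilon(s-s').$$

There are $18$ solutions for $\varepsilon=-1$ and none for $\varepsilon=1$. Hence $G_{-1}$ has more rainbow cycles than $G_1$.

By inclusion–exclusion over edge classes, some $J$ gives different numbers of $\ell$-cycles in $G_1[J]$ and $G_{-1}[J]$. The components of two $3$-WL-equivalent graphs can be matched in $3$-WL-equivalent pairs [17, §A.7]. Apply this to the two line graphs. For some matched pair, the corresponding root components have different cycle counts. Both have at least $\ell$ edges, so they are Whitney-general. ∎

**Theorem 4 (Counting short cycles).** *On Whitney-general graphs, ILG-$3$-WL counts $C_\ell$ for $3\le\ell\le13$.*

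*Proof idea.* A quotient of $C_\ell$ has at most six vertices of degree at least three. Summing out its other vertices leaves a small weighted pattern, to which the relations used for Theorem 1 apply. See Appendix B.4. ∎

**Remark 2 (Comparison with root $6$-WL).** A quotient of $C_{15}$ has at most $15$ edges and at most seven vertices of degree at least three. Its treewidth is therefore at most five, so root $6$-WL counts $C_{15}$ [6, 7]. Theorem 3 thus does not follow from the upper bound of [10].

## 4 Discussion and Conclusion

For $k\ge3$, on Whitney-general graphs, one line-graph transformation exactly doubles the order of the induced patterns that $k$-WL counts. On a root with $n$ vertices and $m$ edges, the global-edge form of ILG-$k$-WL [17] determines these counts with $\Theta(m^{k-1})$ tuple states. The first root test that determines them is $2k$-WL, whose folklore form has $\Theta(n^{2k-1})$ states.

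The agreement with root $2k$-WL stops at order $2k$, as $K_{k,k+1}$ shows. ILG-$k$-GNNs are bounded by ILG-$k$-WL [17, Proposition 5]. The witnesses of Theorems 2 and 3 therefore apply to the corresponding networks on unlabeled inputs, at every width and depth.

The longest cycle counted by ILG-$3$-WL has length $13$ or $14$. Quotients of $C_{14}$ can have seven vertices of degree at least three, and our analysis does not cover them.

## A Proof of the Counting Theorem for $k\ge4$

In both appendices, $G,H$ are Whitney-general and $L(G)\equiv_{k\text{-WL}}L(H)$. The line graphs are then $3$-WL-equivalent, and [17, Theorem 1] gives $G\equiv_{3\text{-WL}}H$. The roots thus have the same order $n$ and the same degree sequence. If $n\le4$, they are isomorphic, so assume $n\ge5$.

**Proof outline.** Let $k\ge4$ and put $\Delta(F)=\operatorname{ind}(F,G)-\operatorname{ind}(F,H)$. Injective counts are sums of induced counts of the same order, so it suffices to treat $\Delta$. Suppose $\Delta$ is nonzero on some graph with at most $2k$ vertices. Call such a graph *extremal* if it has minimum order and, subject to that, maximum matching number. Lemmas 3 and 5 show that no extremal graph exists.

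We call the members of a tuple of distinct edges its *cells*. Two tuples have the same *type* if an isomorphism between the subgraphs induced on their endpoints maps each cell to the corresponding cell. The *deck* of a tuple lists the types of its subtuples of length at most $k-1$, indexed by their positions. Equivalence of tuples refers to the game on the line graphs.

### A.1 Types of short tuples

**Lemma 1 (Type recovery).** *Equivalent tuples of at most $k-1$ cells have the same type. Hence equivalent tuples of at most $k$ cells have the same deck.*

*Proof.* In a connected graph with at least five vertices, three pairwise intersecting edges form a triangle exactly when every other edge meets an even number of them. Four pebbles test this condition. Moreover, pairwise intersecting edges have a common vertex exactly when they contain no triangle.

Thus, for equivalent tuples of at most $k$ edges, some bijection between their endpoints maps each cell to its mate. This bijection is unique except on *isolated* cells, which meet no other cell. It remains to preserve the edges outside the tuples.

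Let $T,T'$ be equivalent tuples of at most $k-1$ cells, inducing graphs $K,K'$. We use induction on $|V(K)|$. A *part* is an isolated cell or a single vertex outside the isolated cells. Let $\beta$ be Duplicator's bijection for a spare pebble. Applying the first two paragraphs to $(T,c)$ and $(T',\beta c)$, for every edge $c$, shows that corresponding pairs of parts are joined by equally many edges.

Let $\{a,b\}$ be an isolated cell, and suppose another edge $c$ of $K$ contains $a$. Replace this cell by $c$ and its mate by $\beta c$. Induction gives an isomorphism $K-b\to K'-b'$ that respects all other parts, where $\{a',b'\}$ is the mate and $a'\in\beta c$. Therefore $a,a'$ have equally many neighbors in each other part, and so do $b,b'$. If no other edge of $K$ meets the cell, either bijection has this property.

A binary $2\times2$ matrix is determined by its row and column sums unless it is a permutation matrix. We have therefore found an isomorphism, unless two isolated cells $\{a_1,b_1\},\{a_2,b_2\}$ are joined by exactly $a_1a_2$ and $b_1b_2$. In that case their mates are joined in the same way. Name them so that $\beta(a_1a_2)=a_1'a_2'$ and $\beta(b_1b_2)=b_1'b_2'$.

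The replacement argument gives three isomorphisms, defined on $K-b_1$, $K-b_2$, and $K-a_1$. Each sends the remaining three of these four vertices to their primed mates. Use the primed map on all four vertices, and the majority of the three isomorphisms on every other part.

On any two other parts, one isomorphism agrees with both majorities. For one of the four vertices and another part, at least two isomorphisms agree with the majority, and at most one omits that vertex. Thus all adjacencies are preserved. ∎

### A.2 Obstructions for full tuples

Two disjoint cells are *linked* if the edges between them form a perfect matching. A cell $q$ *pins* another cell $p$ if they intersect, or if the endpoints of $p$ have different numbers of neighbors in $q$. We then call $q$ a *witness* for $p$. A vertex outside $p$ *splits* $p$ if it has exactly one neighbor in $p$.

For disjoint cells, inspection of the $2\times2$ adjacency matrix gives two facts. Some vertex of $q$ splits $p$ exactly when $q$ pins $p$ or is linked with it. Cells joined by an odd number of edges pin each other.

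To *rotate* two linked cells of a matching is to replace them by the two edges between them. The new cells are again linked. We use the following observation twice.

> **(R)** Suppose $q_2$ is linked with $q_1$ and $q_3$, and no vertex of $q_3$ splits $q_1$. Rotate $q_2,q_3$ into $g_1,g_2$. Then each $g_i$ is joined to $q_1$ by an odd number of edges, so $g_i$ and $q_1$ pin each other.

Now take two $k$-tuples with the same deck and different types. Encode a bijection from each cell $p$ to its mate by $\xi_p\in\mathbb Z_2$. Corresponding pairs of cells have the same type. Preserving equality and adjacency therefore amounts to one equation $\xi_p+\xi_q=\text{const}$ for each link, and one equation $\xi_p=\text{const}$ for each witness of $p$.

This system has no solution, but it is solvable on every proper subset of the cells. In particular, since $k\ge4$, all witnesses of one cell prescribe the same value.

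A cycle of links is *inconsistent* if its equations have no solution. A path of links between two pinned cells is *inconsistent* if its equations contradict the values prescribed at its ends. Solvability on proper subsets gives:

> **(∗)** An inconsistent cycle contains all $k$ cells. So does an inconsistent path together with any choice of one witness for each end.

**Lemma 2 (Obstructions).** *One of the following holds.*

*(a) There is a chordless inconsistent cycle through all cells, and at most one cell is pinned.*

*(b) There is an inconsistent path. Every shortest one, $p_1,\dots,p_t$, has $t\ge k-2$ and no pinned interior cell. Its only possible chord is $p_1p_t$, when $t=k$.*

*Proof.* If there were no inconsistent path or cycle, propagating values along links would solve the system.

A pinned interior cell would divide an inconsistent path into two shorter paths, one of them inconsistent. A chord of a shortest inconsistent path closes an inconsistent cycle. These facts and (∗) give (b).

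If there is no inconsistent path, take an inconsistent cycle. A chord would give a shorter inconsistent cycle, and two pinned cells would give an inconsistent path. ∎

We call the cycle in (a), or a shortest path in (b), an *obstruction*.

### A.3 Patterns with $k$ disjoint edges

**Lemma 3 (Perfect matchings).** *No extremal graph has matching number $k$.*

*Proof.* By Lemma 1, each deck occurs equally often in $G$ and $H$. For a graph $F$ with an ordered perfect matching $M$ of size $k$, the number of tuples of type $(F,M)$ is a fixed positive multiple of $\operatorname{ind}(F,\cdot)$. Hence, if $\Delta(F)\ne0$, every perfect matching $M$ has a *partner*: a different type $(F',M')$ with the same deck and $\Delta(F')\ne0$.

*An obstruction between partners has at least three cells.* Suppose it is a path $p_1,p_2$. By (∗), $k=4$, and the other cells $w_1,w_2$ are the unique witnesses of $p_1,p_2$, respectively. Let $\alpha_i$ count neighbors in $w_i$. It is constant on $p_{3-i}$ and nonconstant on $p_i$.

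Choose $a_i\in p_i$ at which $\alpha_i$ differs from that constant, by exactly one if possible. If a difference of one is impossible, then $\alpha_i$ is even on all of $p_1\cup p_2$. Transfer $a_1,a_2$ to $F'$ by the prescribed bijections. Inconsistency means that $a_1a_2$ is an edge in exactly one of $F,F'$.

In that graph, rotate $p_1,p_2$ into $f_1=a_1a_2$ and $f_2$. Both $w_i$ pin $f_1$. For each $i$, either $f_1$ also pins $w_i$, or no vertex of $f_1\cup f_2$ splits $w_i$.

Compare this matching with any tuple having its deck. Take a solution on $(f_1,w_1,w_2)$ and extend it along the link to $f_2$. Any solution on $(f_1,f_2,w_i)$ agrees with it at $f_1$, hence at $f_2$. Either it also agrees at $w_i$, or the value at $w_i$ is irrelevant to the edges between $f_2$ and $w_i$. The extension therefore solves the whole system. This matching has no partner, a contradiction.

*Rotating a longer obstruction.* Any remaining obstruction has consecutive cells $q_1,q_2,q_3$ as in (R), with $q_2$ unpinned. For a cycle, or a path with $t\ge4$, choose both $q_1,q_2$ unpinned. For $t=3$, the ends cannot pin each other by (∗), so let $q_1$ be an end not pinned by the other.

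Rotate as in (R), and take a partner of the new matching. The cells $q_1,g_1,g_2$ are pinned. The new obstruction is therefore a path $P$ with at least three cells, and each of $q_1,g_1,g_2$ is an end of $P$ or lies outside it. At most two cells lie outside $P$.

The cell $q_1$ is not an end. If the other end were $g_i$, mutual witnesses would miss $g_{3-i}$. If both $g_i$ were outside $P$, we could choose the witness of $q_1$ so that the two witnesses miss one of them. The ends are also not $g_1,g_2$, since their link would be a chord while $q_1\notin P$.

Thus we may write $P=(g_1,z,\dots,r)$, with $q_1,g_2$ outside $P$. By (∗), $g_2$ pins $r$. Since $z$ is linked with $g_1$, one endpoint of the old cell $q_2$ splits $z$. As $q_2$ was unpinned, so does its other endpoint, which lies in $g_2$. Since $z$ is unpinned, it is linked with $g_2$.

The path $(g_1,z,g_2)$, with witness $q_1$, misses $r$. The path $(g_2,z,\dots,r)$, with witnesses $q_1,g_2$, misses $g_1$. Both are consistent by (∗). Hence $P$ is consistent, a contradiction. ∎

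### A.4 Patterns with fewer disjoint edges

Let $F$ be extremal, and let $M$ be an ordered maximum matching with at most $k-1$ cells. Put $F_0=F[V(M)]$. Let $\Gamma$ be the group of automorphisms of $F_0$ that fix every cell setwise. Vertices outside $V(M)$ are *exposed*, and their neighborhoods lie in $V(M)$.

For $u\in X\subseteq V(M)$, add to $F_0$ a vertex $z$ with neighborhood $X$, and write $T(X,u)$ for the tuple $(M,zu)$ in this graph. For each nonisolated exposed vertex $x$, choose any $u_x\in N(x)$.

**Lemma 4 (Exchange of neighborhoods).** *There is an extremal graph $F'$, obtained by replacing each exposed neighborhood $N(x)$ by some $X_x\subseteq V(M)$, with the following properties.*

1. *If $N(x)=\emptyset$, then $X_x=\emptyset$. Otherwise some $T(X_x,u)$ has the deck of $T(N(x),u_x)$.*
2. *For some $x$, the set $X_x$ is outside the $\Gamma$-orbit of $N(x)$.*

*Proof.* Let $\omega_x(X)$ count the $u\in X$ for which $T(X,u)$ has the deck of $T(N(x),u_x)$. For isolated $x$, put $\omega_x(X)=\mathbf 1[X=\emptyset]$. For an induced embedding $\phi$ of $F_0$ into either root, define

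$$S_x(\phi)=\sum_{z\notin\operatorname{im}\phi}\omega_x\bigl(\phi^{-1}N(z)\bigr).$$

For nonisolated $x$, this counts the edges $h$ for which $(\phi M,h)$ has a given deck. For isolated $x$, it equals $n-2|M|-\sum_h1/d_h$. Here $h$ ranges over edges leaving $\operatorname{im}\phi$, and $d_h$ counts the neighbors in $\operatorname{im}\phi$ of the outer endpoint of $h$. Subtuples of length at most three determine $d_h$.

By Lemma 1, $S_x(\phi)$ depends only on the equivalence class of $\phi M$, as does the type of $\phi M$. Hence $\sum_\phi\prod_xS_x(\phi)$ is the same in $G$ and $H$.

Expand this sum into induced counts. If two exposed vertices have the same image, the resulting graph has smaller order. If all images are distinct and two are adjacent, it has larger matching number. These terms cancel by extremality, leaving

$$\sum_{(X_x)}\Bigl(\prod_x\omega_x(X_x)\Bigr)\Delta\bigl(F_{(X_x)}\bigr)=0,$$

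where $F_{(X_x)}$ has the indicated exposed neighborhoods. All coefficients are nonnegative, and that of $F$ is positive. Some $F'\not\cong F$ therefore has a positive coefficient and $\Delta(F')\ne0$. It is extremal, has $M$ as a maximum matching, and satisfies property 1.

Suppose that $X_x=\gamma_xN(x)$ with $\gamma_x\in\Gamma$ for every $x$. The elements of $\Gamma$ are obtained by independently reversing whole components of the link graph of $M$ that contain no pinned cell.

Let distinct exposed vertices $x,y$ split cells $p,q$ of one such component. Follow a path of links from $p$ to $q$, starting at $x$ and crossing every cell. This is an $M$-alternating path ending at an endpoint of $q$. Since $M$ is maximum, $y$ is adjacent to the other endpoint. The same holds in $F'$, so $\gamma_x,\gamma_y$ agree on this component.

A vertex that splits no cell of a component is unaffected by its reversal. A single element of $\Gamma$ thus maps every $N(x)$ to $X_x$. This contradicts $F'\not\cong F$. ∎

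**Lemma 5 (Smaller matchings).** *No extremal graph has matching number at most $k-1$.*

*Proof.* We first show that *every maximum matching $M$ has at most two cells pinned by cells of $M$.*

By Lemma 4, some tuple $(M,h)$, with $h=xu$ and $u$ in a cell $e$, shares its deck with a tuple of different type. Hence $|M|=k-1$. Since $h,e$ pin each other, the obstruction is a path $P$.

If $h\in P$, write $P=(h,p_2,\dots,p_t)$. Then $u$ splits $p_2$, so $e$ pins $p_2$ or is linked with it. In the first case $t=2$ and $e$ witnesses both ends, contrary to (∗). In the second, $(h,p_2,e)$ is consistent by (∗). If $e=p_t$, we obtain an inconsistent cycle missing $h$, which is impossible. Otherwise, replacing $h$ by $e$ gives another shortest inconsistent path.

We may thus assume that $P=(p_1,\dots,p_t)$ avoids $h$. By (∗), $h$ is the only witness of one end, say $p_1$. None of $p_1,\dots,p_{t-1}$ is pinned within $M$. This leaves at most $k-t\le2$ cells and proves the claim.

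*Reduction to one configuration.* If $t\ge3$, applying (R) to $p_1,p_2,p_3$ contradicts the claim. Hence $t=2$, $k=4$, and $M=(p_1,p_2,w)$, where $w$ pins $p_2$ but not $p_1$.

Let $Q=abcd$ be the induced four-cycle with $p_1=ab$ and $p_2=cd$, and let $\alpha$ count neighbors in $w$. If $\alpha$ took three values on $Q$, all three cells of $M^*=(bc,ad,w)$ would be pinned. We may therefore assume

$$\alpha(a)=\alpha(b)=\alpha(c)\ne\alpha(d).$$

The matching $M^*$ has the same form as $M$. Call an exposed vertex *ambiguous* for $M$ if it splits $p_1$ but not $p_2$.

*Only ambiguous vertices change their neighbors in $Q$.* Apply Lemma 4 again, choosing $u_x$ in $p_2$ if possible, otherwise in $w$ if possible, and otherwise in $p_1$. The deck shows that $X_x$ and $N(x)$ meet each cell in equally many vertices.

If $u_x\in p_2\cup w$, an isomorphism of the subtuples $(p_2,w,h)$ fixes $p_2$ pointwise. It also fixes $w$ pointwise unless $\alpha$ is even on $Q$, in which case reversing $w$ belongs to $\Gamma$. If $u_x\in p_1$, both neighborhoods avoid $p_2\cup w$. Finally, if $x$ splits $p_2$, an isomorphism of the subtuples $(p_1,p_2,h)$ fixes $u_x$ and hence all of $Q$.

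Thus $X_x$ and $N(x)$ agree on $p_2$, agree on $w$ up to $\Gamma$, and agree on $p_1$ unless $x$ is ambiguous. By property 2, some ambiguous $x$ has different neighbors in $p_1$ in $F$ and $F'$.

*The contradiction.* The vertex $x$ has one or three neighbors in $Q$, so it treats one corner differently from the other three. This corner is $a$ in one of $F,F'$ and $b$ in the other. Interchanging the graphs if necessary, let it be $a$ in $F$.

Then $x$ does not split $bc$. The preceding argument, applied to $M^*$, gives another exposed vertex $y$ that is ambiguous for $M^*$. Its distinguished corner is $b$ or $c$.

No edge of $Q$ joins a neighbor of $x$ to a neighbor of $y$, since $F$ has no matching of size four. This forces $N(x)\cap Q=\{a\}$ and $N(y)\cap Q=\{c\}$. But then $xb,yc,ad,w$ is a matching of size four in $F'$, a contradiction. ∎

Lemmas 3 and 5 prove Theorem 1 for $k\ge4$.

## B Proofs of the Counting Theorems for $k=3$

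**Proof outline.** We extend Yang's reconstruction to vertex–edge pairs. The resulting colorings give linear relations between weighted homomorphism counts. We solve these relations first for six-vertex graphs and then for quotients of short cycles.

### B.1 Matched colorings

Let $B$ be the vertex–edge incidence matrix of $G$, and let $\mathcal A$ be the span of the stable pair-color matrices of $L(G)$. A *fiber* is a class of edges with one diagonal color. For $u\in e$, the *dart profile* of $(u,e)$ is the multiset of colors of $(e,f)$ over the other edges $f$ at $u$. A matrix algebra is *coherent* if it contains $I$ and the all-ones matrix and is closed under transposition and entrywise products.

We use the following results of [17, §§A.1–A.6], whose hypotheses hold since $n\ge5$.

- All edges of a fiber have the same unordered pair of dart profiles, in both roots. For each fiber whose two profiles differ, signing its incidences by profile gives a signed incidence matrix. Let $\mathcal I$ consist of these matrices and $B$.
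- Group vertices by their numbers of incident edges in each fiber, and let $P_C$ be the diagonal projectors of these groups. The matrices $P_C$ and $P_CSMT^\top P_D$, with $S,T\in\mathcal I$ and $M\in\mathcal A$, span a coherent algebra $\mathcal W$. Moreover, $S^\top\mathcal WT\subseteq\mathcal A$.
- Replacing each factor by its counterpart for $H$ defines isomorphisms on $\mathcal A$ and $\mathcal W$, called *transport*. They preserve both products, transpose, and trace, and they commute with $Z\mapsto S^\top ZT$.

The next proof adapts the distance induction of [17, §A.5].

**Lemma 6 (Vertex–edge pairs).** *The roots $G,H$ have matched colorings.*

*Proof.* Let $\mathcal Y$ be the span of the matrices $P_CSM$. Then

$$\mathcal W\mathcal Y\subseteq\mathcal Y,\qquad\mathcal Y\mathcal A\subseteq\mathcal Y,\qquad\mathcal Y\mathcal Y^\top\subseteq\mathcal W,\qquad\mathcal Y^\top\mathcal Y\subseteq\mathcal A.$$

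Transport preserves $\operatorname{tr}(Y^\top Y)$, so it is well defined on $\mathcal Y$, and it respects these products.

Fix a basis $Y_1,\dots,Y_r$ of $\mathcal Y$. Let $E_{d,\lambda}$ indicate the pairs $(u,f)$ such that $u$ has distance $d$ from the nearer endpoint of $f$ and $(Y_i(u,f))_i=\lambda$. We show that $E_{d,\lambda}$ lies in $\mathcal Y$ and is transported to its counterpart.

For $u\in e$,

$$(P_CSM)(u,e)=\mathbf 1[u\in C]\,S(u,e)M(e,e)+\sum_{f\ni u,\ f\ne e}(B^\top P_CS)(e,f)\,M(f,e).$$

This depends only on the fiber of $e$ and the dart profile of $(u,e)$, in the same way in both roots. The indicator of the incidences with a given fiber and profile is a transported member of $\mathcal Y$. This proves the case $d=0$.

For $d>0$, let $K_\lambda(e,f)$ indicate that one endpoint of $e$ has distance $d-1$ from $f$ and the other endpoint $u$ satisfies $E_{d,\lambda}(u,f)=1$. The matrices $B^\top E_{s,\mu}$, for $s<d$, determine whether exactly one endpoint has distance below $d$, and give its vector $\mu$. Subtracting $\mu$ from $((B^\top Y_i)(e,f))_i$ gives the vector of the other endpoint. Thus $K_\lambda$ is a transported member of $\mathcal A$.

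The matrix $BK_\lambda$ vanishes beyond distance $d$. At distance $d$, it is positive exactly on the support of $E_{d,\lambda}$. As a linear combination of the $Y_i$, it is constant on the support of each $E_{s,\mu}$, with the same constant in both roots. Subtracting its lower-distance part and rescaling completes the induction.

The nonzero $E_{d,\lambda}$ form a basis of $\mathcal Y$ that partitions $V\times E$. Together with their transposes and the color bases of $\mathcal W$ and $\mathcal A$, they give matched colorings. ∎

### B.2 Weighted patterns and switching

A *pattern* has a visible weight on each vertex and a visible matrix, its *label*, on each pair of vertices. Its value is the sum, over all maps into the root, of the product of its weights and labels. Write $\delta(F)$ for its value in $G$ minus its value in $H$.

A pair is *blank* if its label is all ones, *plain* if its label is $A$, and *special* otherwise. It is *real* if its label vanishes outside the root edges. Ordinary homomorphism counts are the values of unweighted patterns without special pairs.

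A vertex with at most two nonblank pairs can be summed out. This increases the number of special pairs by at most one, and does not increase it if the vertex lies in a special pair.

We also allow visible factors $\psi(\{c,d\},y)$, for one fixed real pair $cd$. Such a factor arises by summing out a vertex $x$ whose only nonblank pairs are $xy$ and the plain pairs $xc,xd$. Indeed, for a root edge $e=cd$, the product $A(x,c)A(x,d)$ equals $\mathbf 1[(AB)(x,e)=2]$.

Here a *cell* is a single vertex or a real pair. If factors $\psi$ are present, $cd$ must be a cell. Given a partition into cells, the factors between two cells form a *block*. The weights and the inner label of a cell may be assigned to any block at that cell. With three cells, to *switch* at a pair cell is to exchange its two vertices in one of its two blocks.

**Lemma 7 (Switching).** *A pattern partitioned into two cells has $\delta=0$. For a partition into three cells,*

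$$\sum_S\delta(F^S)=0,\tag{B.1}$$

*where $S$ ranges over sets of pair cells and $F^S$ is obtained by switching at each cell in $S$.*

*Proof.* We claim that the product of the factors in a block, summed over the orientations of its cells, is a visible function of the two root vertices or edges. If one cell is a singleton, this follows from Definition 2.

For root edges $e,f$, form the $2\times2$ array whose $(u,v)$-entry consists of the colors of $(u,e)$ and $(u,v)$. Mark column $v$ by the colors of $(e,v)$ and $(v,f)$. This marked array contains all factors in the block. The color of $(e,f)$ determines its two marked columns as multisets, and its two rows as multisets.

The columns can be assembled in two ways,

$$\begin{pmatrix}p&q\\r&s\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}p&s\\r&q\end{pmatrix}.$$

These have the same row multisets only if $q=s$ or $p=r$. In either case they agree up to exchanging rows. This proves the claim and the two-cell statement.

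For three cells, multiply the three visible functions and sum over their arguments. The result is the same in both roots. Each pair cell is oriented independently in its two blocks, so expanding the product gives (B.1). ∎

### B.3 Patterns with at most six vertices

**Lemma 8 (Small patterns).** *We have $\delta(F)=0$ in each of the following cases.*

*(i) $F$ has four vertices, and either at most three special pairs or four special pairs with symmetric labels.*

*(ii) $F$ has five vertices, partitioned into a plain triangle and a real pair $cd$. In this case only, factors $\psi(\{c,d\},y)$ are allowed.*

*(iii) $F$ has five vertices and at most two special pairs.*

*(iv) $F$ is unweighted and has six vertices and no special pair.*

*Proof.* (i) If a pair is blank, all vertices can be summed out in turn. If two plain pairs are disjoint, use Lemma 7. If the plain pairs are $ab,ac,ad$, use the cells $ab,c,d$. The switched pattern has disjoint plain pairs.

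In the remaining cases, $ab,ac$ are plain and $bc$ has a symmetric label. By (B.1), exchanging the labels $da,db$, together with the weights of $a,b$, negates $\delta$. The same holds for $a,c$. Three such exchanges interchange $b,c$ and give an isomorphic pattern. Hence $\delta(F)=-\delta(F)$.

(ii) Let the triangle be $y_1y_2y_3$. Use the cells $y_i$, $cd$, and the opposite side of the triangle. The switch at that side is trivial, so exchanging the labels $y_ic,y_id$ negates $\delta$. Do this for $i=1,2,3$, moving the weights and inner label of $cd$ only for $i=1$. The result is $F$ with $c,d$ renamed.

(iii) A vertex with two blanks can be summed out, reducing to (i). Otherwise the blanks form a matching, and there are at most four nonplain pairs, which do not form $K_{1,4}$. If they contain no triangle, they form a subgraph of $K_{2,3}$, and (ii) applies.

In the remaining case, $xc,xd$ are special and $cd$ is blank. Let $a,b$ be the other vertices. There is at most one further blank, among $xa,xb,ab$. Use the cells $ac,bd,x$, placing the weights and performing the switches in the blocks at $x$. If $ab$ is blank, the double switch is isomorphic to $F$. Every other switched pattern has a vertex with two blanks or has no nonplain triangle. Thus (B.1) gives $\delta(F)=0$.

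(iv) Let $N$ be the graph of blank pairs. By (iii), we may assume that its maximum degree is at most two.

If $N=C_3+3K_1$, sum out the three vertices of $C_3$ into factors $\psi$, leaving two cells. Every other $N$ with at least two isolated vertices admits three cells, one consisting of two such vertices. All switches are then trivial.

Twelve graphs $N$ remain. For seven of them, use the cells $13,25,46$ and the following labelings.

| $N$ | Blanks besides $12,23$ |
|---|---|
| $P_3+K_2+K_1$ | $45$ |
| $P_5+K_1$ | $34,16$ |
| $2P_3$ | $45,56$ |
| $P_6$ | $45,56,34$ |
| $C_6$ | $45,56,34,16$ |
| $C_4+K_2$ | $34,14,56$ |
| $P_4+K_2$ | $34,56$ |

The switch at $13$ is trivial. Perform the other switches in the block between $25$ and $46$. A nontrivial switch at $25$ gives vertex $2$ a third blank. The switch at $46$ alone gives an isomorphic pattern in the first five rows, a third blank at vertex $4$ in the sixth, and $P_5+K_1$ in the seventh. All seven therefore have $\delta=0$.

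For $C_3+P_3$, take the blanks $12,23,45,56,46$ and the cells $14,25,36$. Every term of (B.1) has blank graph $C_3+P_3$ or $P_6$, so this case follows.

The last four graphs are $3K_2$, $C_3+K_2+K_1$, $C_5+K_1$, and $2C_3$. They have different numbers of edges, and each pattern has a plain perfect matching. Switching preserves the number of blanks, so (B.1) settles each of them. ∎

*Proof of Theorem 1 for $k=3$.* By Lemma 8, all graphs with at most six vertices have equal homomorphism counts in $G$ and $H$. Apply (1). ∎

### B.4 Quotients of short cycles

**Lemma 9 (Two triangles).** *Let $F$ be an unweighted six-vertex pattern with one special pair, whose label is symmetric. Suppose its vertices split into a plain triangle $xcd$ and a triple $y_1y_2y_3$ without blanks, and $x$ has two blanks. Suppose also that at most one $y_i$ has different labels to $c$ and $d$, or that the blanks form $C_6$. Then $\delta(F)=0$. The last hypothesis is unnecessary if the triple is plain.*

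*Proof.* Sum out $x$ into a factor $\psi$. If the triple is plain, apply Lemma 8(ii).

Otherwise let $F_i$ be the pattern with the special label on the side opposite $y_i$, and let $\tau_i$ exchange the labels $y_ic,y_id$. For distinct $i,j,l$, the cells $y_i,y_jy_l,cd$ give

$$\delta(F_j)+\delta(F_l)+\delta(\tau_iF_j)+\delta(\tau_iF_l)=0.$$

Under the first alternative, $\tau_i$ is trivial or merely renames $c,d$. Under the second, it is trivial or gives $c$ or $d$ three blanks, so that Lemma 8(iii) applies. In either case $\delta(F_j)+\delta(F_l)=0$. These three equations force all three values to vanish. ∎

*Proof of Theorem 4.* By (1), it suffices to treat each loopless quotient of $C_\ell$. Suppose it has $b$ *branch vertices*, of degree at least three, and $s$ other vertices. The closed walk defining the quotient visits every branch vertex at least twice, so $2b+s\le13$.

Summing out the other vertices leaves a pattern $F$ with $b$ vertices and at most $s$ special pairs. Its labels are entrywise products of powers of $A$, hence symmetric. Section 2 and Lemma 8 cover everything except

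$$(b,s)\in\{(4,5),(5,3),(6,1)\}.$$

In these cases each branch vertex is visited exactly twice, and each other vertex once. The walk segments between branch vertices form a $4$-regular multigraph. A pair is real if one of its segments has length one.

*Four branch vertices.* By Lemma 8(i), we may assume five special pairs and no blank. The multigraph is then $K_4$ with a doubled perfect matching, and each pair has at most one segment of length two. Both doubled pairs are real, so Lemma 7 applies.

*Five branch vertices.* We may assume three special pairs. Each has exactly one segment of length two, and there are no weights.

Any five-vertex pattern with three symmetric special labels and a vertex with two blanks has $\delta=0$. Indeed, summing out that vertex leaves at most three special pairs or four symmetric ones. We may thus assume that the blanks form a matching. The doubled pairs then form a perfect matching on the vertices meeting a blank, so there are zero or two blanks.

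With no blanks, Lemma 8(ii) applies unless the special pairs form a triangle $xcd$. In that case let $p,q$ be the other vertices and use the cells $pc,qd,x$. Lemma 8(ii) applies to all three switched patterns.

With two blanks, $F$ is a wheel with hub $h$, rim $1234$, and doubled pairs $12,34$. These two pairs are real, and every spoke has label $A$ or $A^2$. Let $\tau$ exchange the labels $h1,h2$, and let $\tau'$ exchange $h3,h4$. The cells $12,34,h$ give

$$\delta(F)+\delta(\tau F)+\delta(\tau'F)+\delta(\tau\tau'F)=0.\tag{B.2}$$

Whenever $h2$ and $34$ are real, we can also use the cells $h2,34,1$. Switching at $34$ creates a vertex with two blanks. Hence exchanging the labels $h1,12$ negates $\delta$. Symmetrically, exchanging $h2,12$ negates $\delta$ when $h1$ and $34$ are real. On the labels of $(h1,h2,12)$, two such exchanges give

$$(A,A^2,A)\to(A,A,A^2)\to(A^2,A,A).$$

Thus $\tau$ preserves $\delta$ unless $12$ and exactly one of $h1,h2$ are special. The analogous statement holds for $\tau'$. There are only three special pairs, so we may assume that $\tau'$ is not exceptional. If neither is exceptional, all terms of (B.2) are equal.

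Suppose $\tau$ is exceptional. If the third special pair is $23$ or $41$, Lemma 8(ii) applies to the triangle $h34$ and the pair $12$. Otherwise reflecting the wheel gives $\tau\tau'F\cong F$. All terms of (B.2) are then equal again.

*Six branch vertices.* A vertex with three blanks can be summed out, reducing to Lemma 8(iii). Otherwise $F$ is unweighted with one special pair, and its blank graph $N$ has degrees one and two. The doubled pairs perfectly match the vertices of degree two in $N$. This leaves

$$N\in\{2P_3,\ P_6,\ C_6,\ 2C_3,\ C_4+K_2,\ 3K_2\}.$$

For the first three, use the labelings in the table above. By the symmetry $i\mapsto7-i$, assume that the triangle $246$ is plain. Lemma 9 applies with $x=2$, for every position of the special pair.

For $2C_3$, use a plain perfect matching. Every term of (B.1) is isomorphic to $F$ or has blank graph $C_6$.

For $C_4+K_2$, use the labeling in the table. The special pair avoids one of $\{1,3\},\{2,4\}$, say $\{1,3\}$. Summing over the root edge carrying $1,3$ gives a visible label on $56$. Lemma 8(i) then applies.

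For $3K_2$, choose cells $pp',qq',rr'$ with special pair $p'q'$ and blanks $pq,p'r,q'r'$. Perform all switches in the blocks at $rr'$. Up to exchanging $r,r'$, the terms other than $F$ are the following.

| Blanks besides $pq$ | Reason for $\delta=0$ |
|---|---|
| $pr,\ qr'$ | Lemma 9 with $(x,c,d)=(p,p',r')$ |
| $pr,\ q'r'$ | Lemma 9 with $(x,c,d)=(p,p',r')$ |
| $pr,\ q'r$ | Lemma 9 with $(x,c,d)=(p,q',r')$ |
| $p'r,\ qr'$ or $p'r,\ qr$ | Symmetric to the previous two rows |
| $p'r,\ q'r$ | Lemma 9 with $(x,c,d)=(r,r',p)$ |
| $pr,\ qr$ | Sum out $p,q,r$, leaving the cells $p'r'$ and $q'$ |

Equation (B.1) gives $\delta(F)=0$, which completes the proof. ∎
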